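\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\begin{document}

\title[Total positivity and optimal control of a dam]{Total positivity and
optimal control of a finite dam with non-monotone water costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A dam of finite capacity is fed by a L\'evy process with finite mean, no
negative jumps and L\'evy measure $\nu$. The long-run expenses consist of
penalties for shortage and spill and of a water cost, which is convex up to
some level and non-decreasing above it. If $\nu$ has a non-increasing density,
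we prove that, for every capacity, the expenses are unimodal in the rate of a
constant outflow. Unless they are constant, they have at most one stationary
point, and it is the optimum. Neither the condition on $\nu$ nor the convexity
can be omitted. For a non-decreasing inflow and an outflow linear in the level,
unimodality in the slope holds for all such costs, all capacities and all base
flows if and only if $\nu((y,\infty))/y$ is convex. The proofs rest on a total
positivity theorem for subordinators $S$. If the L\'evy density of $S$ is
convex, then $\E(x-S_t)_+$ is totally positive of order $3$ in $(t,x)$. If it
is $d$ times monotone, $d\ge2$, then $\E(x-y-S_t)_+^{d-1}$ is totally positive
of order $d+1$ in $(y,x)$.
\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

Consider a dam of capacity $L$, $0<L<\infty$. Its cumulative inflow is a L\'evy
process without negative jumps. It has finite mean $a$ per time unit, Gaussian
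variance $\sigma^2$ and L\'evy measure $\nu$, where $\sigma$ and $\nu$ are not
both zero. We write $\overline\nu(y)=\nu((y,\infty))$. Water that would raise
the level above $L$ is spilled, and demand that would take it below $0$ is not
met. Let $\ell_1$ and $\ell_2$ be the long-run volumes per time unit of unmet
demand and of spill, and let $X$ be the stationary level. The problem is to
choose the outflow minimizing
\begin{equation}\label{J}
J=j_1\ell_1+j_2\ell_2+\E c(X),
\end{equation}
where $j_1,j_2\ge0$ are the damage costs and $c(x)$ is the water cost at level
$x$.

We study two kinds of outflow. A \emph{constant outflow} has the same rate $r$
at all levels. A \emph{linear outflow} has rate $q+rx$ at level $x$. In the
linear case we always assume that the inflow is non-decreasing, so that it
consists of a base flow of constant rate $b\ge0$ and of jumps with L\'evy
measure $\nu\ne0$. We then require $0\le q\le b$ and $r>(b-q)/L$.

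A bounded function $c$ on $[0,L]$ is called a \emph{valley} if, for some
$x_*\in[0,L]$, it is convex on $[0,x_*]$ and non-decreasing on $[x_*,L]$. Every
convex cost is a valley, for instance the squared distance from a target level.
It remains one if a fixed charge is added for the time spent above a flood mark
lying over the target. A function $J$ on an interval is called \emph{unimodal}
if $J(r_2)\le\max\{J(r_1),J(r_3)\}$ whenever $r_1<r_2<r_3$.

Abramov \cite{A1,A2} studied a criterion of type \eqref{J} for a queueing model
of a dam as $L\to\infty$, and extended the study to compound Poisson input in
\cite{A3}. Water costs enter in \cite{A2}. They are assumed to be
non-increasing, and uniqueness of the optimal solution is singled out there as
the main difficulty. The limiting functional $J^{upper}$ of \cite{A2} is
\eqref{J} for a Brownian inflow. Without water costs the problem is convex,
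since the loss in a finite buffer is convex in the output rate \cite{KMS}.
Convexity is also known for the mean waiting time in a queue with unlimited
room \cite{Weber}. In a finite dam, $\E c(X)$ is in general neither convex nor
concave in $r$. Cost functionals of finite dams can be written in terms of
scale functions (see e.g. \cite{AH}), but these formulae do not show how many
minima there are.

The paper \cite{A2} leads to the following questions.

\smallskip
1. Is the optimal solution unique when the dam is not large and the costs are
not monotone?

\smallskip
Theorem \ref{thmconst} gives a positive answer for a constant outflow, every
capacity and every valley cost, provided that $\nu$ has a non-increasing
density and $J$ is not constant. The condition on $\nu$ covers gamma, inverse
Gaussian and finite-mean stable inflows and exponential batches, with or
without a Gaussian part. It cannot be omitted, even for convex costs
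(Proposition \ref{propunit}). The convexity of the falling branch of $c$ cannot
be omitted either: unimodality for all non-increasing costs, capacities and
damage costs holds for the Brownian inflow only (Proposition \ref{propBM}).

\smallskip
2. When is it optimal to make the outflow equal to the mean inflow?

\smallskip
Under the same conditions on $\nu$ and $c$, Corollary \ref{corbal} gives a
necessary and sufficient condition for every $L$. It is one linear relation
between $j_1$, $j_2$ and $c$.

\smallskip
3. What happens when the outflow depends on the level?

\smallskip
For linear outflows we find the exact conditions. The expenses are unimodal in
$r$ for all valley costs, capacities and base flows if and only if
$\overline\nu(y)/y$ is convex (Theorem \ref{thmlin}). For the parameter $q$
there is a result of every order $d\ge2$. The mean water cost crosses each
value at most $d$ times, for all costs with $c^{(d)}\ge0$ and all values of the
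other parameters, if and only if $\overline\nu(y)/y$ is $d$ times monotone
(Theorem \ref{thmhigh}).

\smallskip
These results come from a total positivity property of subordinators, Theorem
\ref{thmTP}, which appears to be new. The classical theory derives total
positivity of convolution powers from that of the summands \cite{KP,Karlin},
and it requires at least log-concave densities. For stable semigroups see
\cite{Simon}. Our assumptions admit heavy tails and all completely monotone
L\'evy densities, and the conclusion concerns integrated distribution
functions. The idea of passing to the distribution function in order two goes
back to Barlow, Marshall and Proschan \cite{BMP}.

The proof combines two known devices. The first is to let the generator act on
an exterior power, as for birth and death processes \cite{KM,Schwarz}. With
long jumps this action has negative coefficients in the usual basis. The second
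is to use determinants whose successive columns are summed $0,1,2,\ldots$
times, as in Sch\"utz's formula for the exclusion process \cite{Schutz} (see
also \cite{DW}). The new step is Lemma \ref{lemkey}: in the corresponding
basis, monotonicity of the jump rates makes all coefficients non-negative.

Section \ref{Stat} expresses the stationary probabilities through a
subordinator and proves the total positivity results, first on a lattice and
then in the limit. Section \ref{Sol} solves the control problems. Section
\ref{Ex} treats the Brownian inflow and gives the counterexamples.

\section{Stationary probabilities and their total positivity}\label{Stat}

\subsection{Preliminaries}\label{Prel}
A kernel is \emph{totally positive of order $n$}, or $TP_n$, if its minors of
all orders up to $n$ are non-negative. We use Schoenberg's theorem:
multiplication by a matrix all of whose minors are non-negative does not
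increase the number of sign changes of a vector, zeros being ignored
\cite[Ch.~5]{Karlin}.

A function $g$ on $(0,\infty)$ is \emph{$d$ times monotone} if
$(-1)^mg^{(m)}\ge0$ for $0\le m\le d$, in the sense of distributions. For
$d\ge2$ we take its continuous version. If $g$ tends to $0$ at infinity, the
condition for $m=d$ implies the others. In particular, a convex L\'evy density
is twice monotone.

\smallskip
\emph{Constant outflow.} Let $S$ be the subordinator with drift $\sigma^2/2$
and L\'evy density $g=\overline\nu$. Thus $\E\ee^{-sS_t}=\ee^{-t\phi(s)}$,
where
\[
\phi(s)=\frac{\sigma^2s}{2}+\int_0^\infty(1-\ee^{-sy})\overline\nu(y)\,\dd y .
\]
Put $\theta=a-r$. The net inflow $Y$ satisfies
$\log\E\ee^{-sY_1}=s(\phi(s)-\theta)$. The rate $r$ is \emph{admissible} if
$\theta<\phi(\infty)$, which means that the level is able to decrease. The
scale function of $-Y$ is the distribution function $W_\theta(x)$ of the
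measure with Laplace transform $1/(\phi(s)-\theta)$. Therefore
\begin{equation}\label{W}
W_\theta(\dd x)=\int_0^\infty\ee^{\theta t}\,\PP\{S_t\in\dd x\}\,\dd t .
\end{equation}
The function $W_\theta$ is continuous and strictly increasing on $[0,\infty)$
\cite{KKR}. It is known that
\begin{equation}\label{statconst}
\PP\{X\le x\}=\frac{W_\theta(x)}{W_\theta(L)}\quad(0\le x\le L),\qquad
\ell_1=\frac1{W_\theta(L)},\qquad \ell_2=\theta+\ell_1 .
\end{equation}
See \cite{AAGP} for the first formula. The second follows from
\cite[Theorem~1]{APP} as the discount rate tends to zero, and the third is the
balance of water. Note that $g$ is convex exactly when $\nu$ has a
non-increasing density.

\smallskip
\emph{Linear outflow.} Now let $S$ be the subordinator with no drift and with
L\'evy density $g(y)=\overline\nu(y)/y$. This density has infinite mass, so
$S_t$ has no atoms. For infinite capacity the level is a process of
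Ornstein--Uhlenbeck type, with stationary law that of $(b-q)/r+S_{1/r}$
\cite[Theorem~17.5]{Sato}. This process has no downward jumps, so deleting the
time it spends above $L$ produces the finite dam. Hence
\begin{equation}\label{statlin}
\E c(X)=\E[c(y+S_t)\mid y+S_t\le L],\qquad t=\frac1r,\quad y=\frac{b-q}{r}.
\end{equation}
Here $\ell_1=0$. Also $\ell_2=\E k(L-X)$, where the function
$k(u)=\int_u^\infty\overline\nu(v)\,\dd v$ is bounded, convex and
non-increasing.

\subsection{The lattice case}\label{Lat}
In this subsection $S$ is a compound Poisson process making jumps of size
$k=1,2,\ldots$ at rate $g_k$, and $0<\lambda=\sum g_k<\infty$. Put
\[
g^{[0]}_k=g_k,\qquad g^{[m+1]}_k=g^{[m]}_k-g^{[m]}_{k+1}.
\]
The sequence $g$ is $d$ times monotone if $g_k^{[m]}\ge0$ for all $k\ge1$ and
$0\le m\le d$.

Fix an integer $N$. Let $V$ be the space of real functions on
$\{0,\ldots,N\}$, extended by zero above $N$. Define
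\[
Gf(y)=\sum_{k\ge1}g_kf(y+k),\qquad
P_tf(y)=\E f(y+S_t)=\ee^{-\lambda t}\ee^{tG}f(y).
\]
For $0\le x\le N$ let $e_x^0$ be the indicator of the point $x$, and for
$p\ge1$ let
\[
e_x^p=\sum_{i=0}^xe_i^{p-1},\qquad\text{so that}\qquad
e_x^p(y)=\binom{x-y+p-1}{p-1}\one\{y\le x\}.
\]
Put $e^p_{-1}=0$. We call $p$ the order of $e_x^p$. Clearly
$Ge_x^p=\sum_{0\le i<x}g_{x-i}e_i^p$.

We work in the exterior power $\bigwedge^{d+1}V$. Recall that for linear
functionals $m_0,\ldots,m_d$ on $V$, the determinant $\det[m_n(f_p)]$ is a
linear function of $f_0\wedge\dots\wedge f_d$. Let $\K_d$ be the cone of
non-negative combinations of the elements
\begin{equation}\label{Ex-def}
E(\mathbf x)=e^0_{x_0}\wedge e^1_{x_1}\wedge\dots\wedge e^d_{x_d},
\qquad N\ge x_0>x_1>\dots>x_d\ge0 .
\end{equation}

\begin{lem}\label{lemelem}
\textup{(a)} If $p\ge d$ and $x_0>\dots>x_d$, then
$e^p_{x_0}\wedge\dots\wedge e^p_{x_d}\in\K_d$.

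\textup{(b)} Each $E(\mathbf x)$ is a non-negative combination of elements
$e^0_{i_0}\wedge\dots\wedge e^0_{i_d}$ with $x_0\ge i_0>\dots>i_d$.
\end{lem}

\begin{proof}
For $p\ge1$ and $x'<x$ we have
\begin{equation}\label{diff}
e_x^p-e_{x'}^p=\sum_{x'<i\le x}e_i^{p-1}.
\end{equation}
Subtracting from each factor the next one, we obtain
\begin{equation}\label{interlace}
e^p_{x_0}\wedge\dots\wedge e^p_{x_m}
=\sum e^{p-1}_{i_0}\wedge\dots\wedge e^{p-1}_{i_{m-1}}\wedge e^p_{x_m},
\end{equation}
where the sum is over $x_{l+1}<i_l\le x_l$, $0\le l<m$. If the last factor is
expanded too, then all orders fall by one, and the indices remain strictly
decreasing. To prove (a), lower all orders to $d$ in this way. Then apply
\eqref{interlace} to the first $m+1$ factors with $p=m$, for
$m=d,d-1,\ldots,1$.

For (b) we use induction on $d$. The linear map $f(y)\mapsto\sum_{u\ge y}f(u)$
sends $e_x^p$ to $e_x^{p+1}$. By the induction hypothesis,
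$e^1_{x_1}\wedge\dots\wedge e^d_{x_d}$ is therefore a non-negative combination
of elements $e^1_{i_1}\wedge\dots\wedge e^1_{i_d}$ with
$x_1\ge i_1>\dots>i_d$. Lower all their orders by one, and multiply on the left
by $e^0_{x_0}$.
\end{proof}

The next lemma is the main step of the paper.

\begin{lem}\label{lemkey}
Let $g$ be $d$ times monotone. If $f_0\wedge\dots\wedge f_d\in\K_d$, then
$P_tf_0\wedge\dots\wedge P_tf_d\in\K_d$ for all $t\ge0$.
\end{lem}

\begin{proof}
The operator $\ee^{tG}$ acts on $\bigwedge^{d+1}V$ as $\ee^{t\Omega}$, where
\[
\Omega(f_0\wedge\dots\wedge f_d)
=\sum_{p=0}^df_0\wedge\dots\wedge Gf_p\wedge\dots\wedge f_d .
\]
The cone $\K_d$ is closed, so it is enough to show that each term of
$\Omega E(\mathbf x)$ belongs to it.

Fix $p$, and put $x_{d+1}=-1$. For $p\le n\le d$ and $0\le i<x_n$ let
\[
\gamma_n(i)=g^{[n-p]}_{x_p-i-(n-p)} .
\]
The lower index is at least $1$, because $x_n\le x_p-(n-p)$. Hence
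$\gamma_n(i)\ge0$. Define
\[
R_n=\sum_{0\le i<x_n}\gamma_n(i)e_i^n,\qquad
T_n=\sum_{x_{n+1}<i<x_n}\gamma_n(i)e_i^n .
\]
Then $R_p=Ge^p_{x_p}$ and $R_d=T_d$. For $n<d$ we use
$e_i^n=e_i^{n+1}-e_{i-1}^{n+1}$, together with
$\gamma_n(i+1)-\gamma_n(i)=\gamma_{n+1}(i)$ for $i<x_{n+1}$. Summation by parts
gives
\[
R_n-T_n=\sum_{i=0}^{x_{n+1}}\gamma_n(i)e_i^n
=\gamma_n(x_{n+1})\,e^{n+1}_{x_{n+1}}-R_{n+1}.
\]
The vector $e^{n+1}_{x_{n+1}}$ is one of the other factors of $E(\mathbf x)$,
so it contributes nothing to the exterior product. Thus $Ge^p_{x_p}$ can be
replaced there by $\sum_{n=p}^d(-1)^{n-p}T_n$.

It remains to consider $E(\mathbf x)$ with the factor $e^p_{x_p}$ replaced by
$(-1)^{n-p}e^n_i$, where $x_{n+1}<i<x_n$. For $n=p$ this is an element
\eqref{Ex-def}. For $n>p$, move the new factor $n-p$ places to the right. This
cancels the sign, and the places $p,\ldots,n$ now contain
\begin{equation}\label{block}
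e^{p+1}_{x_{p+1}}\wedge\dots\wedge e^n_{x_n}\wedge e^n_i .
\end{equation}
Put $i_n=i$. Subtracting the last factor and using \eqref{diff}, replace
$e^n_{x_n}$ by the sum of $e^{n-1}_{i_{n-1}}$ over $i_n<i_{n-1}\le x_n$. In
each resulting term treat the preceding factor in the same way, and continue to
the left. Then \eqref{block} becomes
\[
\sum e^p_{i_p}\wedge\dots\wedge e^n_{i_n},\qquad
i_{l+1}<i_l\le x_{l+1}\quad(p\le l<n).
\]
Here $x_p>i_p>\dots>i_n>x_{n+1}$. Together with the unchanged factors, every
term is therefore an element \eqref{Ex-def}.
\end{proof}

To compare different times we also need an inequality at time zero.

\begin{lem}\label{leminit}
Let $g$ be non-increasing and $d\in\{1,2\}$. If
$f_0\wedge\dots\wedge f_d\in\K_d$, then
$\det[G^{d-n}f_p(0)]_{n,p=0}^d\ge0$.
\end{lem}

\begin{proof}
It suffices to consider $E(\mathbf x)$. For $d=1$ the determinant equals
$g_{x_0}$.

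Let $d=2$. Write $x=x_0$, and put
\[
h(y)=(x_2+1)e^1_{x_1}(y)-e^2_{x_2}(y)=\min\{y,x_2+1\}\one\{y\le x_1\}.
\]
Replacing the last factor by $-h$, we find that the determinant is
\begin{equation}\label{init}
\sum_{k=1}^{x-1}g_kg_{x-k}\cdot\sum_{k=1}^{x-1}g_kh(k)
-g_x\sum_{k,l=1}^{x-1}g_kg_lh(k+l).
\end{equation}
The function $h$ is non-negative, vanishes from $x$ on, and satisfies
$h(k+l)\le h(k)+h(l)$. For $1\le k<x$ write $g_k=\gamma+u_k$, where
$\gamma=g_x$ and $u_k\ge0$. With all sums running from $1$ to $x-1$, put
\[
U=\sum u_k,\qquad H=\sum h(k),\qquad \Lambda=\gamma(x-1)+2U .
\]
Dropping the terms $u_ku_{x-k}$, we have $\sum g_kg_{x-k}\ge\gamma\Lambda$.
Next, $\sum_lh(k+l)\le H$ for every $k$. Using this for the terms containing
$\gamma$, and subadditivity for the terms $u_ku_l$, we obtain
\[
\sum_{k,l}g_kg_lh(k+l)\le\gamma^2(x-1)H+2\gamma UH+2U\sum u_kh(k)
\le\Lambda\sum g_kh(k).
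\]
Hence \eqref{init} is non-negative.
\end{proof}

\begin{prop}\label{propdet}
\textup{(a)} If $g$ is $d$ times monotone, then the matrix
$[P_te_x^d(y)]_{y,x}$ is $TP_{d+1}$ for every $t\ge0$.

\textup{(b)} Let $g$ be twice monotone, $d\in\{1,2\}$ and
$t_0>\dots>t_d>0$. If $f_0\wedge\dots\wedge f_d\in\K_d$, then
$\det[P_{t_n}f_p(0)]_{n,p=0}^d\ge0$.
\end{prop}

\begin{proof}
(a) Let $m\le d$ and $x_0>\dots>x_m$. By Lemmas \ref{lemelem}(a) and
\ref{lemkey}, the element $P_te^d_{x_0}\wedge\dots\wedge P_te^d_{x_m}$ lies in
$\K_m$. By Lemma \ref{lemelem}(b), its coordinates in the basis
$e^0_{y_0}\wedge\dots\wedge e^0_{y_m}$, $y_0>\dots>y_m$, are non-negative.
These coordinates are the minors in question.

(b) It suffices to consider $E(\mathbf x)$, with $\ee^{tG}$ in place of $P_t$.
Put $F_p(t)=\ee^{tG}e^p_{x_p}(0)$. These functions are polynomials, since $G$
is nilpotent, and $F_1>0$. Lemmas \ref{lemkey} and \ref{leminit} give
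\begin{equation}\label{wronsk}
\det\big[F_p^{(d-n)}(t)\big]_{n,p=0}^d\ge0,\qquad t\ge0 .
\end{equation}
For $d=1$ this says that $\alpha=F_0/F_1$ is non-decreasing, as required.
Summing over the first index, we also see that
\begin{equation}\label{mono}
\PP\{S_t\le x\}/\PP\{S_t\le x'\}\ \text{ is non-increasing in $t$ for }
0\le x<x'\le N .
\end{equation}

Let $d=2$ and $\beta=-F_2/F_1$. By \eqref{mono} we have $\beta'\ge0$. The
function $\beta$ is not constant: since $g_1>0$, we have
$\beta(t)>\beta(0)=-(x_2+1)$ for $t>0$. Inequality \eqref{wronsk} reads
$\alpha''\beta'-\alpha'\beta''\ge0$. So $\alpha'/\beta'$ is a non-negative
rational function on $(0,\infty)$, and it is non-decreasing between its poles.
It has no poles there, because it would tend to $-\infty$ to the right of one.
Comparing it with its value at $t_1$ and integrating, we obtain
\[
[\alpha(t_0)-\alpha(t_1)][\beta(t_1)-\beta(t_2)]
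-[\alpha(t_1)-\alpha(t_2)][\beta(t_0)-\beta(t_1)]\ge0 .
\]
The left-hand side equals $\det[F_p(t_n)/F_1(t_n)]$.
\end{proof}

A function $c\in V$ is called a \emph{lattice valley} if its increments
$\delta_x=c(x+1)-c(x)$, $0\le x<N$, satisfy
$\delta_{x+1}\ge\min\{\delta_x,0\}$. This property is preserved by adding a
convex non-decreasing sequence. The values of a valley at equally spaced points
form a lattice valley.

\begin{cor}\label{corlat}
\textup{(a)} If $g$ is twice monotone and $c$ is a lattice valley, then
$\E[c(S_t)\mid S_t\le N]$ is unimodal in $t>0$.

\textup{(b)} If $g$ is $d$ times monotone and the differences of order $d$ of
$c$ within $\{0,\ldots,N\}$ are non-negative, then $P_tc$ has at most $d$ sign
changes.
\end{cor}

\begin{proof}
(a) Let $m$ be the first $x$ with $\delta_x\ge0$, and $m=N$ if there is none.
Then
\[
c(y)=c(0)-\sum_{v=1}^m\alpha_v\min\{y,v\}+\sum_{u=m}^{N-1}\beta_u\one\{y>u\},
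\qquad \alpha_v,\beta_u\ge0 .
\]
Let $A(t)$ and $B(t)$ be the means of the first and second sums at $y=S_t$,
given $S_t\le N$. Both are non-decreasing, by \eqref{mono}. We claim that for
$t_0>t_1>t_2$
\begin{equation}\label{convexcurve}
[B(t_0)-B(t_1)][A(t_1)-A(t_2)]\ge[B(t_1)-B(t_2)][A(t_0)-A(t_1)].
\end{equation}
By bilinearity we may assume that each sum has one term, with coefficient $1$
and $v\le u$. In that case \eqref{convexcurve} is Proposition \ref{propdet}(b)
for
\[
\Big(\sum_{u<x\le N}e_x^0\Big)\wedge e_u^1\wedge e^2_{v-1}\in\K_2 .
\]
Indeed, after division by $\PP\{S_{t}\le N\}$ the rows of the determinant are
$(B,1-B,v-A)$.

Suppose that $B-A$ is larger at $t_1$ than at both $t_0$ and $t_2$. Then
\[
B(t_1)-B(t_2)>A(t_1)-A(t_2)\ge0,\qquad A(t_0)-A(t_1)>B(t_0)-B(t_1)\ge0 .
\]
This contradicts \eqref{convexcurve}.

(b) We have $c=\sum_x\gamma_xe_x^d$, where
$\gamma_x=\sum_i(-1)^i\binom di c(x+i)$. The coefficients with $x\le N-d$ have
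one sign. Collecting these terms, we write $P_tc$ as a matrix with at most
$d+1$ columns applied to a vector. All minors of this matrix are non-negative,
by Proposition \ref{propdet}(a). Schoenberg's theorem completes the proof.
\end{proof}

\subsection{The continuous case}\label{Cont}
Let $S$ be a non-zero subordinator with drift $b_0\ge0$ and a $d$ times
monotone L\'evy density $g$, where $d\ge2$ and $g=0$ is allowed. Let
$S^\varepsilon$ make jumps of size $k\varepsilon$ at rate
\begin{equation}\label{approx}
g_k=\varepsilon g(k\varepsilon)+\frac{b_0}{\varepsilon}\one\{k=1\},
\qquad k\ge1 .
\end{equation}
This sequence is $d$ times monotone, because $(1,0,0,\ldots)$ is.

The Laplace exponent $\phi_\varepsilon$ of $S^\varepsilon$ converges pointwise
to the exponent $\phi$ of $S$ as $\varepsilon\to0$. Indeed, the term $k=1$
tends to $b_0s$, since $\varepsilon^2g(\varepsilon)\to0$. The other terms form
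a Riemann sum dominated by a multiple of $\min\{y,1\}g(y)$. Hence
$S_t^\varepsilon\to S_t$ in distribution. By monotonicity of $g$, the total
rate $\lambda_\varepsilon$ tends to $\phi(\infty)\le\infty$.

\begin{thm}\label{thmTP}
Let $S$ be a subordinator with arbitrary drift and with L\'evy density $g$.

\textup{(a)} If $g$ is $d$ times monotone, $d\ge2$, then
$\E(x-y-S_t)_+^{d-1}$ is $TP_{d+1}$ in $(y,x)\in\mathbf R^2$ for every $t>0$.

\textup{(b)} If $g$ is convex, then $\E(x-S_t)_+$ is $TP_3$ in
$(t,x)\in(0,\infty)^2$.

\textup{(c)} If the measure $\nu$ has a non-increasing density, then the
integrated scale function $\int_0^xW_\theta(u)\,\dd u$ is $TP_3$ in
$(\theta,x)$, for admissible $\theta$ and $x>0$.
\end{thm}

\begin{proof}
We may assume that $S$ is non-zero, since a drift can be added and sent to
zero. On the lattice of mesh $\varepsilon$, the function
$(d-1)!\,\varepsilon^{d-1}e^d_{\lfloor x/\varepsilon\rfloor}
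(\lfloor y/\varepsilon\rfloor)$ converges locally uniformly to
$(x-y)_+^{d-1}$. After a translation making all arguments positive, (a) is
therefore the limit of Proposition \ref{propdet}(a). In the same way (b) is the
limit of Proposition \ref{propdet}(b), which applies by Lemma
\ref{lemelem}(a). Finally, for the subordinator in \eqref{W},
\[
\int_0^xW_\theta(u)\,\dd u=\int_0^\infty\ee^{\theta t}\,\E(x-S_t)_+\,\dd t .
\]
The kernel $\ee^{\theta t}$ is totally positive, so (c) follows from (b) and
the Cauchy--Binet formula for integrals.
\end{proof}

\begin{rem}
We do not know whether (b) and (c) have analogues of order $d+1>3$. Lemma
\ref{lemkey} holds for every $d$, but we have proved Lemma \ref{leminit} only
for $d\le2$.
\end{rem}

\section{Solution of the control problem and its properties}\label{Sol}

We repeatedly use the fact that unimodality, and any bound on the number of
sign changes, are preserved under pointwise limits.

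\subsection{The case of constant outflow}
The following lemma is a special case of the variation diminishing property of
the kernel $\ee^{\theta t}$.

\begin{lem}\label{lemexp}
Let $0\le t'<t''\le\infty$. Let $m$ be a signed measure on $[0,\infty)$ which
is non-positive on $(t',t'')$ and non-negative outside $[t',t'']$. On any
interval where $U(\theta)=\int\ee^{\theta t}m(\dd t)$ converges absolutely, the
set $\{U<0\}$ is an interval.
\end{lem}

\begin{proof}
Let $\theta_1<\theta_2<\theta_3$. The function $\ee^{(\theta_2-\theta_1)t}$ is
a concave power of $\ee^{(\theta_3-\theta_1)t}$. Taking a chord of this power,
we find $\alpha>0$ and $\beta\ge0$ such that
$\ee^{\theta_2t}-\alpha\ee^{\theta_1t}-\beta\ee^{\theta_3t}$ is positive on
$(t',t'')$, zero at its finite ends, and negative elsewhere. Here $\beta=0$ if
$t''=\infty$. Hence $U(\theta_2)\le\alpha U(\theta_1)+\beta U(\theta_3)$.
\end{proof}

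\begin{thm}\label{thmconst}
Let the outflow be constant, let $\nu$ have a non-increasing density, and let
$c$ be a valley. Then for all $L>0$ and $j_1,j_2\ge0$ the function $J$ is
unimodal on the interval of admissible rates, and every stationary point of $J$
is a global minimum.

Either $J$ is constant, which is impossible if $j_1>0$, or it is first strictly
decreasing and then strictly increasing, one of the two parts possibly being
absent. If $J$ is not constant, then on every compact interval of admissible
rates the optimal solution exists and is unique.
\end{thm}

\begin{proof}
Approximate the subordinator in \eqref{W} by \eqref{approx}, with $d=2$, and
take $N=\lfloor L/\varepsilon\rfloor$. For $\theta<\lambda_\varepsilon$ define
$W^\varepsilon_\theta$ by \eqref{W} with $S^\varepsilon$ in place of $S$.
Define $J_\varepsilon$ from it by \eqref{J} and \eqref{statconst}.

Put $\kappa(x)=\sum_{k>N-x}g_k$ for $0\le x\le N$. This sequence is convex and
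non-decreasing. We have
$-\frac{\dd}{\dd t}\PP\{S^\varepsilon_t\le L\}=P_t\kappa(0)$, and integration
by parts gives
\[
1+\theta W^\varepsilon_\theta(L)=\int_0^\infty\ee^{\theta t}P_t\kappa(0)\,\dd t.
\]
Let $\widetilde c(x)=c(\varepsilon x)+j_2\kappa(x)$, which is a lattice valley.
For every real $z$,
\[
(J_\varepsilon(\theta)-z)W^\varepsilon_\theta(L)
=j_1+\int_0^\infty\ee^{\theta t}P_t(\widetilde c-z)(0)\,\dd t ,
\]
where $\widetilde c-z$ is regarded as an element of $V$. By Corollary
\ref{corlat}(a), the set of $t$ where the integrand is negative is an interval.
The term $j_1$ corresponds to a non-negative atom at $t=0$. So, by Lemma
\ref{lemexp}, the set $\{J_\varepsilon<z\}$ is an interval for every $z$. Thus
$J_\varepsilon$ is unimodal.

Fix $\theta<\phi(\infty)$. The transforms $1/(\phi_\varepsilon(s)-\theta)$
converge to $1/(\phi(s)-\theta)$ for all large $s$. By the extended continuity
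theorem \cite[XIII.1]{Feller}, $W^\varepsilon_\theta(x)\to W_\theta(x)$ for
$x>0$. The atoms at zero, which equal $1/(\lambda_\varepsilon-\theta)$, also
converge to $W_\theta(0)$. The measure $W_\theta$ has no other atoms, and $c$
is bounded and has at most countably many discontinuities. Hence
$J_\varepsilon\to J$, and $J$ is unimodal.

By \eqref{W}, $J$ is real analytic in $\theta$. If it is not constant, then it
is constant on no interval, and the strict monotonicity follows. If $j_1>0$,
then $J\to\infty$ as $r\to\infty$, because $\ell_1\ge r-a$.

It remains to consider a point $\theta_*$ with $J'(\theta_*)=0$.
Differentiating the Laplace transform shows that
$\partial_\theta W_\theta=W_\theta*W_\theta$, the convolution of measures. If
$X'$ is an independent copy of $X$, then \eqref{statconst} yields
\[
\partial_\theta\ell_1=-\PP\{X+X'\le L\}<0,\qquad
\partial_\theta\ell_2=\PP\{X+X'>L\}>0 .
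\]
Suppose that $J(\theta_1)<J(\theta_*)$ for some $\theta_1<\theta_*$. For small
$\eta>0$, the function $J+\eta\ell_1$ is still smaller at $\theta_1$ than at
$\theta_*$, and its derivative at $\theta_*$ is negative. So it is not
unimodal. This contradicts what has been proved, with $j_1+\eta$ in place of
$j_1$. For $\theta_1>\theta_*$ we use $J+\eta\ell_2$ in the same way.
\end{proof}

\begin{cor}\label{corbal}
Under the assumptions of Theorem \ref{thmconst}, put $W=W_0$ and
$W^{*2}=W*W$. The rate $r=a$ is optimal if and only if
\begin{equation}\label{balance}
W(L)\Big(j_2W(L)+\int_{[0,L]}c\,\dd W^{*2}\Big)
=W^{*2}(L)\Big(j_1+j_2+\int_{[0,L]}c\,\dd W\Big).
\end{equation}
\end{cor}

\begin{proof}
We have
$JW_\theta(L)=j_1+j_2+j_2\theta W_\theta(L)+\int_{[0,L]}c\,\dd W_\theta$.
Differentiation at $\theta=0$ shows that \eqref{balance} is the equation
$J'(0)=0$.
\end{proof}

The lattice results also apply directly to a dam with two output regimes and
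the criterion of \cite{A2,A3}, when the output is exponential and its rate
follows the current level. Let batches of $k$ units arrive at rate $\nu_k$, and
let $0<a=\sum k\nu_k<\infty$. Units leave at rate $\mu>0$ at the levels
$1,\ldots,L$, and at a fixed rate $\mu_2>a$ above $L$. Nothing is spilled. Let
$p_1$, $q_i$ and $p_2$ be the stationary probabilities of level $0$, of level
$i$ and of the levels above $L$.

\begin{cor}\label{corqueue}
Assume that $\nu_1\ge\nu_2\ge\ldots$, that $(J_1,c_1,\ldots,c_L)$ is a lattice
valley, and that $J_2\ge c_L$. Then $J=p_1J_1+p_2J_2+\sum_{i=1}^Lq_ic_i$ is
unimodal in $\mu$.
\end{cor}

\begin{proof}
Take $N=L$ and $g_k=\sum_{i\ge k}\nu_i$. This sequence is twice monotone, with
sum $a$. Put $q_0=p_1$ and $c_0=J_1$, and define $\kappa$ as in the proof of
Theorem \ref{thmconst}. The balance of crossings between $x-1$ and $x$ gives
$\mu q_x=\sum_{y<x}q_yg_{x-y}$ for $1\le x\le L$. So $q_x$ is proportional to
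$\int_0^\infty\ee^{(a-\mu)t}\PP\{S_t=x\}\,\dd t$. Summing the balance equations
over $x>L$ gives $(\mu_2-a)p_2=\sum_{y\le L}q_y\kappa(y)$. Hence $J-z$ has the
sign of
\[
\int_0^\infty\ee^{(a-\mu)t}P_tf(0)\,\dd t,\qquad
f(x)=c_x-z+\frac{J_2-z}{\mu_2-a}\,\kappa(x).
\]
By Lemma \ref{lemexp}, it suffices to show that $\{t:P_tf(0)<0\}$ is an
interval.

If $z\le J_2$, then $f$ is a lattice valley, and Corollary \ref{corlat}(a)
applies. If $z>J_2$, then $f$ is non-increasing on the falling branch of $c$
and negative on the rest. Thus $f_+$ is a non-negative combination of the
$e^1_x$, and $f_-$ is supported to the right of it. So $f_-\wedge f_+\in\K_1$.
If $f_+\ne0$, the ratio $P_tf_-(0)/P_tf_+(0)$ is non-decreasing by Proposition
\ref{propdet}(b). If $f_+=0$, then $P_tf(0)<0$ for all $t>0$.
\end{proof}

\subsection{The case of linear outflow}
In this subsection $g(y)=\overline\nu(y)/y$, and $S$ is the subordinator in
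\eqref{statlin}. For $d\ge2$ and $0<\eta<L$, let $\chi_\eta$ be the multiple of
$(x-L+\eta)_+^{d+1}$ whose integral over $[0,L]$ is $1$. As $t\to0$, the
measures $t^{-1}\PP\{S_t\in\cdot\}$ converge weakly to the L\'evy measure away
from the origin \cite[Corollary~8.9]{Sato}. Hence, for $0<y<L-\eta$,
\begin{equation}\label{smallt}
\lim_{t\to0}\frac1t\,\E[\chi_\eta(y+S_t)\mid y+S_t\le L]
=H_\eta(y):=\int_{L-\eta}^L\chi_\eta(x)g(x-y)\,\dd x .
\end{equation}
As $\eta\to0$, $H_\eta(y)$ tends to $g_-(L-y)$, where $g_-$ is the
left-continuous version of $g$.

\begin{thm}\label{thmlin}
For a linear outflow, the following are equivalent.

\textup{(i)} The function $\overline\nu(y)/y$ is convex on $(0,\infty)$.

\textup{(ii)} For all $L$, $b$, $q$, $j_2$ and every valley $c$, the function
$J$ is unimodal in $r>(b-q)/L$.

\textup{(iii)} For $q=j_2=0$, all $L$ and $b$, and every convex $c$, the
function $J$ is unimodal in $r>b/L$.

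If \textup{(i)} holds and $c(x)-\delta x^2$ is convex for some $\delta>0$, then
there is at most one optimal $r$.
\end{thm}

\begin{proof}
Assume (i). The function $c(x)+j_2k(L-x)$ is again a valley, so we may take
$j_2=0$. By \eqref{statlin}, $J$ is the mean of $c$ at the value of the
subordinator $(b-q)t+S_t$ at time $t=1/r$, given that this value is at most
$L$. The value has no atoms, and the condition has positive probability. So $J$
is the limit of the corresponding lattice means for \eqref{approx}, which are
unimodal by Corollary \ref{corlat}(a). This proves (ii), and (ii) contains
(iii).

Assume (iii). For $\varepsilon>0$ and real $\alpha$, take
\[
b=\frac1\varepsilon,\qquad c(x)=\alpha x+\frac{\chi_\eta(x)}{\varepsilon},
\qquad r=\frac1{\varepsilon y}\quad(0<y<L-\eta).
\]
Then $t=\varepsilon y$ in \eqref{statlin}. By \eqref{smallt},
$J\to\alpha y+yH_\eta(y)$ as $\varepsilon\to0$. This limit is therefore
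unimodal in $y$ for every $\alpha$. Choosing $\alpha$ to make its values at two
given points equal, we see that $yH_\eta(y)$ lies below its chords, so it is
convex. Letting $\eta\to0$, we find that $(1-u/L)g_-(u)$ is convex on $(0,L)$.
Letting $L\to\infty$ gives (i).

For the last statement it is enough to show that $J$ is constant on no
interval. Suppose that it is constant on an interval containing
$r_1<r_2<r_3$, and let $\pi_1,\pi_2,\pi_3$ be the stationary laws. For
$f\in C^2[0,L]$, both costs $c\pm\varepsilon f$ are convex when $\varepsilon$
is small. By (ii), $\int f\,\dd\pi_2$ lies between $\int f\,\dd\pi_1$ and
$\int f\,\dd\pi_3$. Since $f$ is arbitrary,
$\pi_2=\alpha\pi_1+(1-\alpha)\pi_3$ for some $\alpha\in[0,1]$.

Differentiation of the Laplace transform of $(b-q)t+S_t$ gives, on $[0,L]$,
\begin{equation}\label{crossing}
r_ix\,\pi_i(\dd x)=(b-q)\pi_i(\dd x)+(\overline\nu*\pi_i)(x)\,\dd x .
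\end{equation}
The right-hand side is linear in $\pi_i$. Hence
$\alpha(r_2-r_1)x\pi_1=(1-\alpha)(r_3-r_2)x\pi_3$. These laws have no atom at
zero, so $\pi_1=\pi_3$. Then \eqref{crossing} gives $r_1=r_3$, a contradiction.
\end{proof}

\begin{thm}\label{thmhigh}
Let $d\ge2$. For a linear outflow, the following are equivalent.

\textup{(i)} The function $\overline\nu(y)/y$ is $d$ times monotone.

\textup{(ii)} For all $L$, $b$, $r$, every $c\in C^d[0,L]$ with $c^{(d)}\ge0$,
and every real $z$, the function $q\mapsto\E c(X)-z$ has at most $d$ sign
changes.
\end{thm}

\begin{proof}
By \eqref{statlin}, $\E c(X)-z$ has the sign of
$\E[c(y+S_t)-z;\ y+S_t\le L]$, where $t$ is fixed and $y$ is a decreasing
function of $q$. So (i) implies (ii), by Corollary \ref{corlat}(b) and the
approximation \eqref{approx}.

Suppose that (i) fails. Then, for some $L$, the function $g_-(L-y)$ has a
negative divided difference of order $d$ at some points
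$0<y_0<\dots<y_d<L$. Choose $y_{d+1}\in(y_d,L)$. Then choose
$\eta<L-y_{d+1}$ so small that the same divided difference of $H_\eta$ is
negative.

For a suitable $\delta>0$, the values $(-1)^{d-n+1}\delta$ at the points $y_n$,
$0\le n\le d$, have the same divided difference as $H_\eta$. So there is a
polynomial $f_0$ of degree less than $d$ such that $f_0+H_\eta$ takes these
values. Put $f(y)=f_0(y)+M(y-y_d)_+^{d+1}$, with $M>0$ so large that
$f+H_\eta$ is positive at $y_{d+1}$. Then $f+H_\eta$ has $d+1$ sign changes.

Now take $r=1/t$, $b=rL$ and $c=f+t^{-1}\chi_\eta$. Then $c^{(d)}\ge0$, and
each $y_n$ corresponds to an allowed value of $q$. By \eqref{smallt},
$\E c(X)\to f(y_n)+H_\eta(y_n)$ at these values as $t\to0$. So (ii) fails for
small $t$.
\end{proof}

If $\nu$ has a completely monotone density, then $\overline\nu(y)/y$ is
completely monotone, and Theorem \ref{thmhigh} applies for every $d$. For
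example, with $j_2=0$ and a polynomial cost of degree $d\ge2$, there are then
at most $d/2$ isolated optimal values of $q$ in the interior of its range.
Indeed, each of them gives two sign changes when $z$ is slightly above the
minimum. On the other hand, an atom of $\nu$ violates condition (i) of both
theorems. This is the case for Poisson arrivals of single units of water.

\section{Examples}\label{Ex}

Throughout this section the outflow is constant. We first show that the class
of all non-increasing costs can be handled for the Brownian inflow only.

\begin{prop}\label{propBM}
The function $J$ is unimodal for all $L$, $j_1$, $j_2$ and all bounded
non-increasing $c$ if and only if $\nu=0$.
\end{prop}

\begin{proof}
Let $\nu=0$, so that $S_t=\sigma^2t/2$, and put $T=2L/\sigma^2$. Then
$(J-z)W_\theta(L)=\int\ee^{\theta t}m(\dd t)$, where
\[
m(\dd t)=j_1\delta_0(\dd t)+j_2\delta_T(\dd t)
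+(c(\sigma^2t/2)-z)\one\{t\le T\}\,\dd t .
\]
Lemma \ref{lemexp} shows that $J$ is unimodal.

Let $\nu\ne0$. Then $\phi$ is strictly concave, so its inverse $\Phi$ is
strictly convex on $(0,\phi(\infty))$. For $\theta$ in this interval,
$\ee^{-\Phi(\theta)x}W_\theta(x)$ has a finite positive limit as $x\to\infty$
\cite[Lemma~3.3]{KKR}. Take $j_1=0$, $j_2=1$ and
$c(x)=(\alpha/\eta)\one\{x\le L-\eta\}$. By \eqref{statconst},
\[
\lim_{\eta\to0}\lim_{L\to\infty}\Big(J-\frac\alpha\eta\Big)
=\lim_{\eta\to0}\Big(\theta-\alpha\frac{1-\ee^{-\eta\Phi(\theta)}}{\eta}\Big)
=\theta-\alpha\Phi(\theta).
\]
For a suitable $\alpha>0$ this limit has a strict interior maximum. So $J$ is
not unimodal for some $\eta$ and $L$.
\end{proof}

For $\nu=0$, $L=1$, $\sigma^2=\widetilde\rho_{1,2}$ and $\theta=C>0$, the
function $J$ is the functional $J^{upper}$ of \cite{A2}. Our $j_2$ stands for
$j_2\rho_2/(1-\rho_2)$ there, and $c$ is the limiting cost profile. In this
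case $W(x)=2x/\sigma^2$ and $W^{*2}(x)=2x^2/\sigma^4$, so \eqref{balance}
becomes
\[
j_2-j_1=\frac2{\sigma^2}\int_0^1(1-2x)c(x)\,\dd x .
\]
The example of linear costs in \cite{A2} has $j_1=\sigma^2=1$, $\rho_2=1/2$ and
$c(x)=2-x$. The formula gives $j_2=4/3$, in agreement with the value
$j_2\approx1.34$ computed there.

Finally, we show that Theorem \ref{thmconst} needs an assumption on $\nu$, even
for convex costs.

\begin{prop}\label{propunit}
Let $\sigma^2=2$, let $\nu$ be the unit mass at $1$, and let $j_1=j_2=0$. There
are a capacity $L$ and a convex piecewise linear cost for which $J$ is not
unimodal.
\end{prop}

\begin{proof}
Here $\overline\nu$ is the uniform density on $(0,1)$. Put $Q=1-\theta$.
Expanding $1/(\phi(s)-\theta)$ in a geometric series, we obtain
\[
QW_\theta(\dd x)=\sum_{m\ge0}Q^{-m}\,
\PP\{U_1+\dots+U_m+\Gamma_{m+1}/Q\in\dd x\}.
\]
The $U_i$ are uniform on $(0,1)$, the variable $\Gamma_{m+1}$ is a sum of $m+1$
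standard exponential variables, and all of them are independent. Take
\[
L=1+\eta,\qquad Q=\frac1{\eta v},\qquad
c(x)=\frac{(x-1)_+}{\eta^3}-\frac{\alpha x}{\eta},
\]
and let $\eta\to0$ with $v>0$ fixed.

Then $QW_\theta(L)\to1$, and the terms $m=0,1$ give $\E X/\eta\to3v/2$. At
$x=1+\eta u$, $0<u<1$, the term $m=1$ has density
$\eta[(v+u)\ee^{-u/v}+o(1)]$, uniformly in $u$. All other terms together have
density $O(\eta^2)$ there. Hence
\[
J\to\int_0^1u(v+u)\ee^{-u/v}\,\dd u-\frac{3\alpha v}{2}.
\]
The second derivative of $(v+u)\ee^{-u/v}$ in $v$ is
$u^2(u-v)v^{-4}\ee^{-u/v}$. So the limit is strictly concave for $v>1$. Choose
$\alpha$ so that its derivative vanishes at $v=2$. The limit then has a strict
local maximum there, and $J$ is not unimodal for small $\eta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} M. Abdel-Hameed, Control of a finite dam when the input process is
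either spectrally positive L\'evy or spectrally positive L\'evy reflected at
its infimum, arXiv:1208.6559.

\bibitem{A1} V. M. Abramov, Optimal control of a large dam, \emph{J. Appl.
Probab.} 44 (2007), 249--258.

\bibitem{A2} V. M. Abramov, Optimal control of a large dam, taking into account
the water costs, arXiv:math/0701458.

\bibitem{A3} V. M. Abramov, Optimal control of a large dam with compound
Poisson input and costs depending on water levels, arXiv:1811.03445.

\bibitem{AAGP} L. N. Andersen, S. Asmussen, P. W. Glynn and M. Pihlsg{\aa}rd,
L\'evy processes with two-sided reflection, in \emph{L\'evy Matters V}, Lecture
Notes in Math. 2149, Springer, 2015, 67--182.

\bibitem{APP} F. Avram, Z. Palmowski and M. R. Pistorius, On the optimal
dividend problem for a spectrally negative L\'evy process, \emph{Ann. Appl.
Probab.} 17 (2007), 156--180.

\bibitem{BMP} R. E. Barlow, A. W. Marshall and F. Proschan, Properties of
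probability distributions with monotone hazard rate, \emph{Ann. Math. Statist.}
34 (1963), 375--389.

\bibitem{DW} A. B. Dieker and J. Warren, Determinantal transition kernels for
some interacting particles on the line, \emph{Ann. Inst. Henri Poincar\'e
Probab. Stat.} 44 (2008), 1162--1172.

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol. II, 2nd ed., Wiley, 1971.

\bibitem{Karlin} S. Karlin, \emph{Total Positivity}, Vol. I, Stanford
University Press, 1968.

\bibitem{KM} S. Karlin and J. McGregor, Coincidence probabilities,
\emph{Pacific J. Math.} 9 (1959), 1141--1164.

\bibitem{KP} S. Karlin and F. Proschan, P\'olya type distributions of
convolutions, \emph{Ann. Math. Statist.} 31 (1960), 721--736.

\bibitem{KMS} K. Kumaran, M. Mandjes and A. Stolyar, Convexity properties of
loss and overflow functions, \emph{Oper. Res. Lett.} 31 (2003), 95--100.

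\bibitem{KKR} A. Kuznetsov, A. E. Kyprianou and V. Rivero, The theory of scale
functions for spectrally negative L\'evy processes, in \emph{L\'evy Matters
II}, Lecture Notes in Math. 2061, Springer, 2012, 97--186.

\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible
Distributions}, Cambridge University Press, 1999.

\bibitem{Schutz} G. M. Sch\"utz, Exact solution of the master equation for the
asymmetric exclusion process, \emph{J. Stat. Phys.} 88 (1997), 427--445.

\bibitem{Schwarz} B. Schwarz, Totally positive differential systems,
\emph{Pacific J. Math.} 32 (1970), 203--229.

\bibitem{Simon} T. Simon, Total positivity in stable semigroups, \emph{Constr.
Approx.} 44 (2016), 103--120.

\bibitem{Weber} R. R. Weber, A note on waiting times in single server queues,
\emph{Oper. Res.} 31 (1983), 950--951.

\end{thebibliography}
\end{document}
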